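# Worst-case Kurdyka–Łojasiewicz exponents of coupled tensor decomposition and slow convergence of extended ASAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended alternating structure-adapted proximal gradient algorithm (eASAP) of Gao, Cui, Zhang and Han (arXiv:2406.17226) is motivated by coupled tensor decomposition. Its rate is stated in terms of an unspecified Kurdyka–Łojasiewicz exponent $\theta$. We determine how small $\theta$ can be in the rank-$R$ coupled CP model with joint Gauss coupling, in two regimes. For the isotropic coupling and format $n\times n\times n_3$, with $n\ge8$, $n_3\ge n^2$ and $R\le n/4$, the worst case is $\theta=2^{-\Theta(Rn)}$. This order occurs at a global minimizer where the uncoupled problem has $\theta=1/2$. For format $n\times n\times n$, rank $n$ and arbitrary positive definite coupling matrices, the worst case is $\theta=2^{-n^{2-o(1)}}$, even for data of exact rank $n$. From almost every initial point near the minimizers that we construct, eASAP with its standard stepsizes approaches them at the exact order $k^{-\theta/(1-2\theta)}$. Exponentially small exponents also occur at strict local minimizers of the hyperspectral super-resolution model, for suitable data of sufficiently large format, whatever the positive weights and degradation matrices.

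## 1. Introduction

We study the coupled CANDECOMP/PARAFAC (CP) decomposition problem

$$\min_{A,B}\ J(A,B):=\|\mathcal Y-[\![A]\!]\|^2+\|\mathcal Y'-[\![B]\!]\|^2+H(A,B).\tag{1}$$

Here $\mathcal Y,\mathcal Y'\in\mathbb R^{n_1\times n_2\times n_3}$ are given, and $A=(A_1,A_2,A_3)$ and $B=(B_1,B_2,B_3)$ consist of factor matrices with $R$ columns. The *joint Gauss coupling* is $H(A,B)=\|\mathrm{vec}[A;B]\|_Q^2$, with $Q$ positive definite. Its simplest instance is the *isotropic coupling*

$$H(A,B)=\sigma_1\|A-B\|^2+\sigma_2(\|A\|^2+\|B\|^2),\qquad\sigma_1,\sigma_2>0.\tag{2}$$

Such models are used in multimodal data fusion [9, 10].

Convergence proofs for block methods on nonconvex problems commonly rest on the Kurdyka–Łojasiewicz (KŁ) property [1, 2]. Examples are PALM [4], the block coordinate method of Xu and Yin [18], and the ASAP algorithm of Nikolova and Tan [15]. Gao, Cui, Zhang and Han [10] extended ASAP to multiblock nonseparable objectives, with (1) as their main application. For a desingularizing function proportional to $t^\theta$, their Theorem 4.10 gives linear convergence of the objective values if $1/2\le\theta<1$, and the rate $O(k^{-1/(1-2\theta)})$ if $\theta<1/2$. It does not say which $\theta$ occur. Since (1) is a very special polynomial, strongly convex in each block, one might hope to improve the theorem by bounding $1/\theta$ by a constant, or by a polynomial in the format and the rank.

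For general polynomials of fixed degree, D'Acunto and Kurdyka [6] bounded $1/\theta$ exponentially in the number of variables. Repeated squaring shows that exponential growth is unavoidable in that class; see Kollár [14]. For rank-one tensor approximation, Uschmajew [17] obtained rates in terms of $\theta$ and pointed out the lack of a priori information about it. Espig and Khachatryan [8] gave an example of sublinear convergence. Hu and Li [13] proved an explicit sublinear rate for the higher-order power method, and linear convergence for almost all tensors. Elhishi, Roux and d'Aspremont [7] recently obtained sharp worst-case exponents for deep matrix factorization. We know of no earlier result giving the worst-case order of $\theta$ for a coupled or ridge-regularized CP model.

We show that no polynomial bound exists. There are three contributions.

1. **Exact order for the isotropic coupling.** When the third mode is long and $R\le n/4$, the worst value of $\log(1/\theta)$ has order $Rn$ (Theorem 4.4). At the minimizer that we construct, $\theta=1/2$ for $\sigma_1=0$, while $\theta$ is exponentially small for every $\sigma_1>0$.

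2. **Degeneracy caused by the coupling matrix.** Even if both tensors are a multiple of an identity matrix placed in one slice, a matrix $Q$ arbitrarily close to $\sigma_2I$ can give $\log(1/\theta)\ge R^{2-o(1)}$ (Theorem 4.5). For cubic tensors of side $R$, this nearly matches the bound for arbitrary sextics in the same number of variables.

3. **Exact rates for eASAP.** The slow rate is attained from almost every nearby initial point, for the stepsize rules of Assumption 3.1 (Theorem 3.3). The same happens at a strict local minimizer of the hyperspectral model of [10] (Theorem 5.1).

**Table 1.** The supremum of $\log_2(1/\theta)$ over all data and critical points of (1).

| Coupling | Format and rank | Lower bound | Upper bound |
|---|---|---|---|
| (2), any fixed $\sigma_1,\sigma_2>0$ | $n\times n\times n_3$, $n\ge8$, $n_3\ge n^2$, $R\le n/4$ | $Rn/4$ | $24Rn$ |
| Worst case over $Q\succ0$ | $n\times n\times n$, $R=n\ge12$ | $n^2e^{-O(\sqrt{\log n})}$ | $24n^2$ |

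Several ingredients are borrowed. Both constructions implement repeated squaring. Encoding quadratic equations in tensor problems is standard in hardness proofs; see [12]. The second construction uses Behrend's sets [3] in the manner of Ruzsa and Szemerédi [16], and isolating products by progression-free sets is familiar from fast matrix multiplication [5]. The separation into slow and fast orbits in Section 3 has a continuous-time precedent in [11]. The main new step is to show that the ridge term forces the rank-one components to be orthogonal (Lemma 4.2). Orthogonality then carries a single chain of squarings through many components.

Section 2 collects the preliminaries, and Section 3 gives the rate of eASAP near a degenerate minimizer. Section 4 proves the bounds in Table 1. Section 5 treats hyperspectral super-resolution, and Section 6 lists the remaining questions.

## 2. Preliminaries

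All norms are Euclidean or Frobenius norms, and $e_r$ is the $r$th coordinate vector. The columns of $A_1,A_2,A_3$ are $a_r,b_r,c_r$, so that $[\![A]\!]=\sum_{r=1}^Ra_r\circ b_r\circ c_r$. We identify tensors with trilinear forms, and $\mathbb R^n$ with the first $n$ coordinates of any larger coordinate space.

The notation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Unless stated otherwise, the constants may depend on the instance, and the estimates hold near the point under discussion.

### 2.1. KŁ exponent

We use the convention of [10], in which a smaller exponent means slower convergence.

**Definition 2.1.** Let $z^*$ be a critical point of an analytic function $J$. Its *KŁ exponent* $\theta(J,z^*)$ is the supremum of those $\theta\in(0,1)$ for which, near $z^*$,

$$|J(z)-J(z^*)|^{1-\theta}\lesssim\|\nabla J(z)\|.\tag{3}$$

**Lemma 2.2** ([6]). *A real polynomial of degree at most $\delta\ge2$ in $d\ge2$ variables satisfies (3) at each critical point with $1/\theta=\delta(3\delta-3)^{d-1}$.*

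### 2.2. Valley points

A *marked curve* at $z^*$ is an analytic curve $\gamma$ with $\gamma(0)=z^*$, together with an analytic function $t$ near $z^*$ such that $t(\gamma(s))=s$.

**Definition 2.3.** Let $p\ge4$ be even. We call $z^*$ a *valley point of order $p$* of an analytic function $J$ if, for some marked curve,

$$J(z)-J(z^*)\asymp\|z-\gamma(t(z))\|^2+t(z)^p.\tag{4}$$

**Lemma 2.4.** *Let $(\gamma,t)$ be a marked curve at $z^*$.*

*(i) If (4) holds, then $J-J(z^*)=t^p+\|\zeta\|^2$ in suitable analytic coordinates $(t,\zeta)$ centered at $z^*$. Hence $z^*$ is a strict local minimizer and $\theta(J,z^*)=1/p$. If (4) holds without its last term, then $\|\nabla J\|^2\asymp J-J(z^*)$.*

*(ii) If an analytic map $\Psi$ vanishes on $\gamma$ and the derivative of $(\Psi,t)$ at $z^*$ is injective, then $\|\Psi(z)\|\asymp\|z-\gamma(t(z))\|$.*

*Proof.* (i) Complete $t$ to coordinates $(t,\zeta)$ in which $\gamma$ is the axis $\zeta=0$. By (4), the Hessian in $\zeta$ is positive definite. The Morse lemma with a parameter gives, after a change of $\zeta$,
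$$J-J(z^*)=\psi(t)+\|\zeta\|^2.$$
Here $\psi(t)$ is the local minimum over $\zeta$, so $\psi(t)\asymp t^p$. An analytic change of $t$ makes $\psi(t)=t^p$. Then $\|\nabla J\|^2\asymp t^{2p-2}+\|\zeta\|^2$, which gives the exponent. Without the last term of (4), we get $\psi=0$.

(ii) The map $(\Psi,t)$ is bi-Lipschitz near $z^*$. Compare its values at $z$ and $\gamma(t(z))$. ∎

## 3. Extended ASAP near a valley point

Write $z=(z_1,\dots,z_6)=(A_1,A_2,A_3,B_1,B_2,B_3)$. Sweep $k$ of eASAP [10, Algorithm 1] visits the blocks in this order. In block $i$ it linearizes the data term, keeps $H$, and adds a proximal term with parameter $\tau_i^k$. Since $H$ is quadratic, with diagonal Hessian blocks $H_i\succ0$, the update is

$$z_i\leftarrow z_i-(\tau_i^kI+H_i)^{-1}\nabla_iJ(z).\tag{5}$$

This also describes the algorithm for the model in Section 5. Let $\mu_i(z)$ be the least Lipschitz constant, in block $i$, of the partial gradient of the data term.

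**Assumption 3.1.** Near the point $z^*$ under consideration, each $\tau_i^k$ is a function of the current point with $\tau_i^k(z)\ge\mu_i(z)$. These functions are bounded and Lipschitz, uniformly in $k$.

The function $\mu_i$ is the largest eigenvalue of a symmetric matrix with polynomial entries, so it is locally Lipschitz. Thus the standard rule of [10], in which $\tau_i^k$ is $\mu_i$ times a fixed factor greater than one, is covered. So is every prescribed bounded sequence of sufficiently large parameters.

**Lemma 3.2.** *Let $z^*$ be a critical point and let Assumption 3.1 hold. Near $z^*$, the sweep maps $T_k:z^k\mapsto z^{k+1}$ satisfy the following, uniformly in $k$.*

- **(D1)** $\|T_kz-z\|^2\lesssim J(z)-J(T_kz)$.
- **(D2)** $\|\nabla J(T_kz)\|\lesssim\|T_kz-z\|$.
- **(D3)** *$T_kz^*=z^*$, and there are bounded matrices $\Lambda_k$ such that*
$$\|T_kz-T_kz'-\Lambda_k(z-z')\|\lesssim(\|z-z^*\|+\|z'-z^*\|)\|z-z'\|.$$

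*Proof.* In block $i$, the function $J$ is quadratic with Hessian at most $\tau_i^kI+H_i$. The step $\Delta_i$ in (5) therefore decreases $J$ by at least $\frac12\langle\Delta_i,H_i\Delta_i\rangle$. Summing gives (D1).

Just before this step, $\|\nabla_iJ\|\lesssim\|\Delta_i\|$. Since $\nabla J$ is locally Lipschitz, (D2) follows.

Each block update has the form $z\mapsto z-K(z)\nabla J(z)$, with $K$ bounded and Lipschitz. As $\nabla J(z^*)=0$, it satisfies (D3) with the matrix $I-K(z^*)\nabla^2J(z^*)$. Property (D3) is preserved by composition. ∎

**Theorem 3.3.** *Let $z^*$ be a valley point of order $p$ of an analytic function $J$, and let the maps $T_k$ satisfy (D1)–(D3). For Lebesgue-almost every $z^0$ in some neighborhood of $z^*$, the sequence $z^{k+1}=T_kz^k$ satisfies*

$$\|z^k-z^*\|\asymp k^{-1/(p-2)},\qquad J(z^k)-J(z^*)\asymp k^{-p/(p-2)}\qquad(k\to\infty).$$

*Proof.* Use the coordinates of Lemma 2.4(i), and put
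$$g_k=J(z^k)-J(z^*)=t_k^p+\|\zeta_k\|^2.$$
By (D1) and (D3), every $T_k$ maps the neighborhood $V=\{t^p+\|\zeta\|^2<\varepsilon\}$ into itself when $\varepsilon$ is small. By (D1) and (D2), there is $c>0$ such that

$$g_k-g_{k+1}\ge c\big(\|\zeta_{k+1}\|^2+t_{k+1}^{2p-2}\big).\tag{6}$$

*Step 1: the set $V_0=\{z\in V:\|\zeta\|^2<t^p\}$ is invariant.* If $z^k\in V_0$, then (D1) gives $|t_{k+1}-t_k|\lesssim\sqrt{g_k}\lesssim t_k^2$. For small $\varepsilon$, it follows that $t_k^p\le(1+c/2)t_{k+1}^p$. Now (6) yields

$$(1+c)\|\zeta_{k+1}\|^2\le g_k-t_{k+1}^p<2t_k^p-t_{k+1}^p\le(1+c)t_{k+1}^p.$$

*Step 2: every orbit that enters $V_0$ has the stated rates.* After the entry time $k_0$, we have $\|z^k-z^*\|\asymp|t_k|\asymp|t_{k+1}|$ and $g_k\asymp t_k^p$. By (6), $g_k-g_{k+1}\gtrsim g_k^{2-2/p}$. Hence $g_k^{2/p-1}$ increases by at least a constant at each step, and $g_k\lesssim k^{-p/(p-2)}$.

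For the reverse bound, (D1) and the Cauchy–Schwarz inequality give

$$|t_l-t_k|^2\lesssim(l-k)g_k\lesssim l\,t_k^p\qquad(l>k\ge k_0).$$

Given a large $l$, let $k\in[k_0,l)$ be the last index with $|t_k|\ge2|t_l|$. Then $|t_k|\lesssim|t_{k+1}|<2|t_l|$, so the preceding inequality gives $t_l^2\lesssim l\,t_l^p$. Thus $|t_l|\gtrsim l^{-1/(p-2)}$.

*Step 3: almost every orbit enters $V_0$.* Let $\mathcal F\subset V$ be the relatively closed set of initial points whose orbits avoid $V_0$. Along these orbits $\|\zeta_k\|^2\ge g_k/2$, so (6) gives $g_{k+1}\le g_k/(1+c/2)$. Consequently,

$$\sum_k\|z^k-z^*\|\lesssim\sum_kg_k^{1/p}\lesssim\varepsilon^{1/p}.\tag{7}$$

Let $G=\nabla^2J(z^*)\succeq0$, whose kernel is a line, and let $q(h)=\langle h,Gh\rangle$. Apply (D1) and (D2) at $z^*+sh$ and let $s\to0$. This gives

$$q(h)-q(\Lambda_kh)\gtrsim\|\Lambda_kh-h\|^2\gtrsim\|G\Lambda_kh\|^2\gtrsim q(\Lambda_kh).$$

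Thus each $\Lambda_k$ fixes $\ker G$ pointwise. Moreover, $q$ decreases geometrically along the linear iteration, whose steps are $O(\sqrt q)$. All products $\Lambda_l\cdots\Lambda_k$ are therefore uniformly bounded.

Suppose two points of $\mathcal F$ differ by $h_0\in\ker G\setminus\{0\}$, and let $h_k$ be the difference of their orbits. By (D3), (7) and the bound on the products,

$$\|h_k-h_0\|\lesssim\sum_{j<k}\|h_{j+1}-\Lambda_jh_j\|\lesssim\varepsilon^{1/p}\max_{j<k}\|h_j\|.$$

For small $\varepsilon$, induction gives $\|h_k-h_0\|\le\|h_0\|/2$ for all $k$. This contradicts (7), which implies $h_k\to0$. Hence $\mathcal F$ meets each line parallel to $\ker G$ at most once, and it has measure zero by Fubini's theorem. ∎

With $\theta=1/p$, the second rate is exactly $k^{-1/(1-2\theta)}$, the bound in [10, Theorem 4.10(iii)]. It remains to find out how large $p$ can be.

## 4. Analysis of the KŁ exponent

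We first bound $\theta$ from below for all data. We then describe the minimizers for a special class of tensors and use this description in two constructions.

### 4.1. The guaranteed exponent

**Lemma 4.1.** *At every critical point $z^*$ of (1),*
$$\theta(J,z^*)\ge15^{-2R(n_1+n_2+n_3)}.$$
*For the coupling (2), also $\theta(J,z^*)\ge27^{-2R(n_1+n_2)-4R^2}$, independently of $n_3$.*

*Proof.* The first bound follows from Lemma 2.2 with $\delta=6$.

For the second, put $x=(A_1,A_2,B_1,B_2)$ and $C=[A_3\ B_3]\in\mathbb R^{n_3\times2R}$. Then

$$J(x,C)=h(x)-2\langle N(x),C\rangle+\operatorname{tr}\big(CW(x)C^\top\big),$$

where $h$ and $N$ have degree at most two, $W$ has degree four, and $W(x)\succeq\sigma_2I$. The minimizer in $C$ is $C(x)=N(x)W(x)^{-1}$.

For $Z\in\mathbb R^{2R\times2R}$, set $g(x,Z)=J(x,N(x)Z)$. This polynomial has degree at most ten in $d=2R(n_1+n_2)+4R^2$ variables. At $Z=W(x)^{-1}$, its value is $J(x,C(x))$ and its gradient is $(\nabla_xJ(x,C(x)),0)$. With $\theta=27^{-d}$, Lemma 2.2 therefore gives

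$$|J(x,C(x))-J(z^*)|^{1-\theta}\lesssim\|\nabla_xJ(x,C(x))\|.$$

Since $\|C-C(x)\|\lesssim\|\nabla_CJ(x,C)\|$, the right side is $O(\|\nabla J(x,C)\|)$. For the same reason, $|J(x,C)-J(x,C(x))|\lesssim\|\nabla J(x,C)\|^2$. These estimates imply (3), because $\theta\le1/2$. ∎

### 4.2. Projection tensors

Replacing $(A,B,\mathcal Y,\mathcal Y',Q)$ by $(sA,sB,s^3\mathcal Y,s^3\mathcal Y',s^4Q)$ multiplies $J$ by $s^6$. When constructing data, we may therefore assume that the ridge weight $\sigma=\sigma_2$ satisfies

$$0<\sigma\le\frac1{128R^3}.\tag{8}$$

Let $U\subset\mathbb R^{n_1\times n_2}$ be a subspace with $R\le\dim U\le n_3$. Identify it isometrically with a subspace of $\mathbb R^{n_3}$, and regard $\mathbb R^{n_1\times n_2}$ and $\mathbb R^{n_3}$ as subspaces of one Euclidean space, both containing $U$. Let $\Pi$ be the orthogonal projector onto $U$, and put $\Pi^\perp=I-\Pi$ and $\kappa=1+\sigma$. Define

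$$\mathcal Y_U(a,b,c)=\kappa\langle\Pi(ab^\top),c\rangle,\qquad f_U(A)=\|\mathcal Y_U-[\![A]\!]\|^2+\sigma\|A\|^2.$$

Let $M$ have columns $m_r=a_rb_r^\top$, viewed as vectors, and let $C=A_3$. Then $f_U(A)=\|\kappa\Pi-CM^\top\|^2+\sigma\|A\|^2$. Finally, set $f_U^*=\kappa^2\dim U-R+\sigma R$ and

$$\Phi_U(A)=\Big(C-\Pi M,\ \ \Pi^\perp M,\ \ M^\top M-I,\ \ \big(\|a_r\|^2-\|b_r\|^2\big)_{r\le R}\Big).$$

The zeros of $\Phi_U$ describe orthonormal $R$-tuples of rank-one matrices in $U$.

**Lemma 4.2.** *Assume (8). Then $f_U\ge f_U^*$, with equality at every zero of $\Phi_U$. On the set $\{f_U\le f_U^*+\sigma/2\}$,*

$$\|\Pi^\perp M\|^2+\sigma\|\Phi_U(A)\|^2\lesssim f_U(A)-f_U^*\lesssim\|\Phi_U(A)\|^2,\tag{9}$$

*with constants depending only on $R$.*

*Proof.* Let $P$ be an orthogonal projector of rank $R$ whose range contains the columns of $M$. Put $X=CM^\top$, so that $X=XP$. For every scalar $s$,

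$$\|s\Pi-X\|^2=s^2(\dim U-R)+s^2\|\Pi^\perp P\|^2+\|X-s\Pi P\|^2.\tag{10}$$

Define

$$D=\|X-\Pi P\|^2+\|\Pi^\perp P\|^2,\qquad\rho_r=\langle c_r,\Pi m_r\rangle,$$
$$\eta_r^2=\|c_r-\Pi m_r\|^2+\|\Pi^\perp m_r\|^2=\|c_r\|^2-2\rho_r+\|m_r\|^2.$$

Taking $s=1$ in (10) gives $D=\|X\|^2-2\sum_r\rho_r+R$. Expanding $f_U$ and using $\|m_r\|=\|a_r\|\|b_r\|$, we obtain the identity

$$f_U-f_U^*=D+\sigma\sum_r\Big[\eta_r^2+(\|a_r\|-\|b_r\|)^2-(\|m_r\|-1)^2\Big].\tag{11}$$

Every term vanishes at a zero of $\Phi_U$.

We must absorb the negative term. We have $\|m_r\|^2-\rho_r=\langle m_r,m_r-\Pi c_r\rangle$ and $\|m_r-\Pi c_r\|\le\eta_r$. Hence

$$\big|\|m_r\|-1\big|\le\frac{|\rho_r-1|+\|m_r\|\eta_r}{1+\|m_r\|}.$$

The right side is a convex combination of $|\rho_r-1|$ and $\eta_r$. Squaring and using convexity gives

$$\eta_r^2-(\|m_r\|-1)^2\ge\frac{\eta_r^2}{1+\|m_r\|}-(\rho_r-1)^2.\tag{12}$$

Now suppose $f_U\le f_U^*+\sigma/2$. Taking $s=\kappa$ in (10) gives

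$$\kappa^2\|\Pi^\perp P\|^2+\|X-\kappa\Pi P\|^2+\sigma\|A\|^2\le R\sigma(3+\sigma)+\sigma/2\le4R\sigma.$$

Thus $\|A\|^2\le4R$, $\|C\|\le2\sqrt R$, $\|M\|\le2R$ and $\|X-\kappa P\|^2\le8R\sigma\le1/16$. The $R$th singular value of $X$ is therefore at least $1/2$. So $M$ has full column rank, with smallest singular value at least $1/(4\sqrt R)$.

The numbers $\rho_r-1$ are the diagonal entries of

$$M^\top\Pi C-I=M^\top(\Pi X-P)(M^+)^\top,$$

where $M^+$ is the pseudoinverse. Since $\|\Pi X-P\|^2\le D$, we get
$$\sum_r(\rho_r-1)^2\le64R^3D\le\frac D{2\sigma}.$$
Together with (11) and (12), this proves

$$\frac D2+\frac{\sigma S}{1+2R}\le f_U-f_U^*\le D+\sigma S,\qquad S:=\sum_r\Big[\eta_r^2+(\|a_r\|-\|b_r\|)^2\Big].$$

In particular, $f_U\ge f_U^*$ everywhere.

The bounds above also give $\|\Pi^\perp P\|\asymp\|\Pi^\perp M\|$ and $\|a_r\|+\|b_r\|\asymp1$. Finally,

$$X-\Pi P=(MM^\top-P)+(C-M)M^\top+\Pi^\perp P.$$

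The first term has norm $\|M^\top M-I\|$, and the others are $O(\sqrt S)$. Hence $D+S\asymp\|\Phi_U\|^2$, and (9) follows. ∎

### 4.3. The isotropic coupling

Fix $n\ge2R+3$ and assume $n_1,n_2\ge n$ and $n_3\ge n^2$. Identify $\mathbb R^{n\times n}$ with the first $n^2$ coordinates of $\mathbb R^{n_3}$. Put $\ell=n-2R-1\ge2$, and write vectors in $\mathbb R^n$ as

$$v=(u,w,x)\in\mathbb R^R\times\mathbb R^{R+1}\times\mathbb R^\ell,\qquad\bar u=u_1+\dots+u_R.$$

Consider the quadratic forms

$$\begin{aligned}
&u_ru_s&&(r\ne s),\\
&u_r(w_r-u_r),\quad u_r(w_{r+1}-x_\ell)&&(1\le r\le R),\\
&u_rw_s&&(s>r+1),\\
&u_r(x_1-w_{r-1})&&(2\le r\le R),\\
&\bar u\,x_{j+1}-x_j^2&&(1\le j<\ell).
\end{aligned}\tag{13}$$

The vector $u$ will identify a component. Component $r$ reads its input from $w_{r-1}$, squares it $\ell-1$ times, and writes the result to $w_{r+1}$.

Define the invertible map $Lv=(u+\bar u\mathbf1,w,x)$, and let

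$$U=\{SL^\top:\ S=S^\top,\ \langle G,S\rangle=0\text{ for every form }v^\top Gv\text{ in (13)}\}.$$

If $v$ is a common zero of (13), then $v(Lv)^\top\in U$. The vectors $v_r^*=(e_r,e_r,0)$ are mutually orthogonal common zeros. Therefore $\Phi_U$ vanishes at the point $A^*$ given by

$$a_r^*=v_r^*/\|v_r^*\|,\qquad b_r^*=Lv_r^*/\|Lv_r^*\|,\qquad c_r^*=a_r^*b_r^{*\top}.\tag{14}$$

The purpose of $L$ is to make $\langle b_r^*,b_s^*\rangle>0$ for all $r,s$. Let $t(A)$ be the $x_1$-entry of $a_1$ divided by its $u_1$-entry.

**Lemma 4.3.** *There is a marked curve $(\gamma,t)$ at $A^*$ such that*
$$\|\Phi_U(A)\|\asymp\|A-\gamma(t(A))\|.$$
*Along $\gamma$, the $w_{R+1}$-entries of $a_r$ and $b_r$ vanish for $r<R$. For $r=R$, they vanish at $t=0$ to order exactly $2^{R(\ell-1)}$.*

*Proof.* Near $v_r^*$, with the normalization $u_r=1$, the common zeros of (13) are the vectors $v_r=(e_r,w^r,x^r)$ satisfying

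$$w_r^r=1,\qquad w_{r+1}^r=x_\ell^r,\qquad w_s^r=0\ \ (s>r+1),\qquad x_{j+1}^r=(x_j^r)^2,\tag{15}$$

and $x_1^r=w_{r-1}^r$ when $r\ge2$. The free parameters are $t=x_1^1$ and the entries $w_s^r$ with $s<r$.

Write $v_r=v_r^*+\Delta_r$. For $s<r$, the condition $\langle v_r,v_s\rangle=0$ reads

$$w_s^r+\mathbf1_{\{s=r-1\}}\,x_\ell^{r-1}+\langle\Delta_r,\Delta_s\rangle=0.\tag{16}$$

Only the first term is of first order in the free parameters. The implicit function theorem therefore determines all $w_s^r$ as analytic functions of $t$. Substituting $v_r(t)$ for $v_r^*$ in (14) defines a marked curve $\gamma$ on which $\Phi_U$ vanishes.

For $r\ge2$, let $y^r=(w_1^r,\dots,w_{r-1}^r)$. By (15), $\|\Delta_r\|\lesssim\|y^r\|$. Thus (16) gives
$$\|y^r+x_\ell^{r-1}e_{r-1}\|\lesssim|t|\,\|y^r\|.$$
It follows that $x_1^r=-(1+O(t))x_\ell^{r-1}$. By induction, $x_\ell^r$ vanishes to order exactly $2^{r(\ell-1)}$. This proves the assertions about the $w_{R+1}$-entries.

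By Lemma 2.4(ii), it remains to show that any $\dot A$ in the kernel of the derivative of $(\Phi_U,t)$ at $A^*$ is zero. First,
$$\dot a_rb_r^{*\top}+a_r^*\dot b_r^\top\in U.$$
In particular, $\dot a_r,\dot b_r\in\mathbb R^n$. Write $b_r^*=\beta La_r^*$ with $\beta>0$, and put $g=L^{-1}\dot b_r-\beta\dot a_r$. The matrix

$$\beta(\dot a_ra_r^{*\top}+a_r^*\dot a_r^\top)+a_r^*g^\top$$

must be symmetric and orthogonal to the forms (13). Symmetry makes $g$ parallel to $a_r^*$. Orthogonality then says that $\dot a_r$ solves the linearization of (13). So, modulo $a_r^*$, the vector $\sqrt2\,\dot a_r$ equals a tangent vector $\dot v_r$ to the manifold described at the start of the proof.

For $r\ne s$, the derivative of $(M^\top M)_{rs}$ is
$$\langle b_r^*,b_s^*\rangle\big(\langle\dot a_r,a_s^*\rangle+\langle a_r^*,\dot a_s\rangle\big).$$
Its first factor is nonzero, so we obtain the linearization of (16), namely $\dot w_s^r=0$ for $s<r$. Since also $\dot t=0$, every $\dot v_r$ vanishes.

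Hence $\dot a_r=\alpha_ra_r^*$ and $\dot b_r=\alpha_r'b_r^*$ for some scalars. The diagonal of $M^\top M-I$ gives $\alpha_r+\alpha_r'=0$, and the last component of $\Phi_U$ gives $\alpha_r-\alpha_r'=0$. Finally, $\dot C=\Pi\dot M=0$. ∎

Let $\omega$ change the sign of the coordinate $w_{R+1}$. Let $\Omega$ act on $A$ by $a_r\mapsto\omega a_r$ and $b_r\mapsto\omega b_r$, and by $c\mapsto\omega c\,\omega$ on the $\mathbb R^{n\times n}$-part of each $c_r$. It is an orthogonal involution that fixes $A^*$ and preserves $t$.

For $U'=\omega U\omega$, we have $f_{U'}(A)=f_U(\Omega A)$ and $\|\Phi_{U'}(A)\|=\|\Phi_U(\Omega A)\|$. Put

$$p=2^{R(n-2R-2)+1}.\tag{17}$$

By Lemma 4.3, $\|\gamma(t)-\Omega\gamma(t)\|^2\asymp t^p$. Consequently, with $t=t(A)$,

$$\begin{aligned}\|\Phi_U(A)\|^2+\|\Phi_{U'}(A)\|^2&\asymp\|A-\gamma(t)\|^2+\|A-\Omega\gamma(t)\|^2\\&\asymp\|A-\gamma(t)\|^2+t^p.\end{aligned}\tag{18}$$

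**Theorem 4.4.** *Let $n\ge2R+3$, $n_1,n_2\ge n$, $n_3\ge n^2$ and $\sigma_2>0$, and define $p$ by (17). There are tensors $\mathcal Y,\mathcal Y'$, differing only in the signs of their entries, and a point $z^*$ with the following properties for the coupling (2).*

*(i) For every $\sigma_1\ge0$, the point $z^*$ is a global minimizer. For $\sigma_1=0$, its KŁ exponent is $1/2$.*

*(ii) For every $\sigma_1>0$, it is a valley point of order $p$. Thus $\theta(J,z^*)=1/p$, and under Assumption 3.1 eASAP has the rates of Theorem 3.3 from almost every nearby initial point.*

*In particular, suppose $n_1=n_2=n\ge8$, $n_3\ge n^2$, $R\le n/4$ and $\sigma_1,\sigma_2>0$. Then the infimum $\theta_*$ of the KŁ exponent over all data and critical points satisfies*

$$Rn/4\le\log_2(1/\theta_*)\le24Rn.$$

*Proof.* Rescale so that (8) holds. Take $\mathcal Y=\mathcal Y_U$, $\mathcal Y'=\mathcal Y_{U'}$ and $z^*=(A^*,A^*)$. Then

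$$J(A,B)=f_U(A)+f_{U'}(B)+\sigma_1\|A-B\|^2.$$

By Lemma 4.2, $z^*$ minimizes each summand. Lemmas 4.2, 4.3 and 2.4(i) give $\|\nabla f_U\|^2\asymp f_U-f_U^*$ near $A^*$, and likewise for $f_{U'}$. This proves (i).

For $\sigma_1>0$, Lemma 4.2 gives

$$J-J(z^*)\asymp\|\Phi_U(A)\|^2+\|\Phi_{U'}(B)\|^2+\|A-B\|^2.$$

Since $\Phi_{U'}$ is locally Lipschitz, we may replace $\Phi_{U'}(B)$ by $\Phi_{U'}(A)$. Now (18) gives (4) for the curve $(\gamma,\gamma)$. Statement (ii) follows from Lemmas 2.4 and 3.2 and Theorem 3.3.

For the last assertion, $n-2R-2\ge n/4$ gives the lower bound. The upper bound follows from Lemma 4.1, because $4Rn+4R^2\le5Rn$ and $5\log_227<24$. ∎

### 4.4. Data of exact rank

We now keep the data simple and place the chain of squarings in the coupling. No long mode is needed.

We use Behrend's theorem [3]: for an absolute constant $C$, the set $\{1,\dots,h\}$ has a subset of size at least $he^{-C\sqrt{\log h}}$ with no nontrivial three-term arithmetic progression.

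**Theorem 4.5.** *Let $R\ge12$, $n_1,n_3\ge R$, $n_2\ge1$ and $\sigma_2,\varepsilon>0$. Let $\mathcal Y=\mathcal Y'$ be a suitable positive multiple of the rank-$R$ tensor $\sum_{r=1}^Re_r\circ e_1\circ e_r$. There is a matrix $Q$ with $\sigma_2I\preceq Q\preceq(\sigma_2+\varepsilon)I$ such that (1) has a global minimizer which is a valley point of order $p$, where*

$$\log_2p\ge R^2e^{-C\sqrt{\log R}}$$

*and $C$ is an absolute constant. For $n_1=n_2=n_3=R=n$, the supremum of $\log_2(1/\theta)$ over all data, matrices $Q\succ0$ and critical points therefore lies between $n^2e^{-C\sqrt{\log n}}$ and $24n^2$.*

*Proof.* Rescale so that (8) holds. Take $U=\{ae_1^\top:a\in\mathbb R^R\}$, identified with $\mathbb R^R\subset\mathbb R^{n_3}$. Then $\mathcal Y_U$ has the required form.

The map $\Phi_U$ vanishes whenever $A_1=A_3=O$ is an orthogonal $R\times R$ matrix and every $b_r=e_1$. At such a point, its linearized equations give

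$$\dot A_2=0,\qquad\dot A_1=\dot A_3=\dot O,\qquad O^\top\dot O+\dot O^\top O=0.\tag{19}$$

Indeed, $\Pi^\perp\dot M=0$ forces $\dot a_r\in\mathbb R^R$ and $\dot b_r\parallel e_1$. The two norm conditions then force $\dot b_r=0$, and the other equations give the rest.

*Independent products.* Put $h=\lfloor R/12\rfloor$ and choose a Behrend set $\mathcal S\subset\{1,\dots,h\}$. List the triples $(i,i+s,i+2s)$, with $1\le i\le h$ and $s\in\mathcal S$, as $(i_\nu,k_\nu,j_\nu)$, $1\le\nu\le N$. After enlarging $C$, we have $N\ge R^2e^{-C\sqrt{\log R}}$.

For $x\in\mathbb R^N$, define $3h\times3h$ matrices $X,X'$ by

$$X_{k_\nu i_\nu}=X'_{k_\nu j_\nu}=x_\nu,\qquad\text{all other entries zero}.\tag{20}$$

Any two entries of a triple determine it, so this is well defined. A nonzero term of $(X^\top X')_{i,i+2s}$ requires $s'+s''=2s$ with $s',s''\in\mathcal S$. For $s\in\mathcal S$, this forces $s'=s''=s$. Hence

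$$(X^\top X')_{i_\nu j_\nu}=x_\nu^2.\tag{21}$$

*Linear constraints.* Let $\beta$ be the first entry of $b_1$, and let $O$ be the upper $R\times R$ block of $A_1$. Require $O=[O_1\ V]$, where

$$O_1=\begin{pmatrix}X&X'\\ \frac\beta2I&Z\\ E&0\\ 0&E'\\ 0&0\end{pmatrix}.$$

The first four block rows have height $3h$, and the last may be empty. The base point $A^*$ is the zero of $\Phi_U$ of the form above with $X=X'=Z=0$, $E=\frac{\sqrt3}2I$, $E'=I$ and $V=V_*$, a fixed orthonormal completion of $O_1$. We further require that:

- $X$ and $X'$ have the form (20);
- $E$, $E'$ and $V_*^\top V$ are symmetric;
- $x_{\nu+1}=Z_{i_\nu j_\nu}$ for $1\le\nu<N$.

Together these conditions form a homogeneous linear system $\mathcal LA=0$. Let $t(A)$ and $\xi(A)$ be the entries of $A$ in the positions of $X_{k_1i_1}$ and $Z_{i_Nj_N}$.

*The curve.* For small $t$, set $\beta=1$, $x_1=t$, $x_{\nu+1}=-2x_\nu^2$, and

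$$Z=-2X^\top X',\qquad E=\big(\tfrac34I-X^\top X\big)^{1/2},\qquad E'=(I-X'^\top X'-Z^\top Z)^{1/2}.$$

Then $O_1$ has orthonormal columns. With $P=I-O_1O_1^\top$, complete it by $V=PV_*(V_*^\top PV_*)^{-1/2}$. By (21), this defines a marked curve $\gamma$ on which $\Phi_U$ and $\mathcal L$ vanish. Moreover, $|\xi(\gamma(t))|\asymp|t|^{2^N}$.

The derivative of $(\Phi_U,\mathcal L,t)$ at $A^*$ is injective. For a vector in its kernel, (19) and the symmetry of $\dot E,\dot E'$ give $\dot\beta=0$ and $\dot Z=\dot E=\dot E'=0$. The chain constraints and $\dot t=0$ then give $\dot x=0$, so $\dot O_1=0$. Finally, $O_1^\top\dot V=0$, while $V_*^\top\dot V$ is both symmetric and skew-symmetric. Thus $\dot V=0$. Lemma 2.4(ii) now yields

$$\|\Phi_U(A)\|^2+\|\mathcal LA\|^2+\xi(A)^2\asymp\|A-\gamma(t)\|^2+t^{2^{N+1}},\qquad t=t(A).\tag{22}$$

*The coupling.* For a sufficiently small $\varepsilon'>0$, take

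$$H=\sigma(\|A\|^2+\|B\|^2)+\varepsilon'\big(\|A-B\|^2+\|\mathcal LA\|^2+\xi(A)^2\big).$$

By Lemma 4.2, $(A^*,A^*)$ is a global minimizer. Since $\|\Phi_U(B)\|\lesssim\|\Phi_U(A)\|+\|A-B\|$, estimates (9) and (22) show that it is a valley point of order $2^{N+1}$. The upper bound $24n^2$ follows from the first part of Lemma 4.1. ∎

**Remark 4.6** (single tensors). In the setting of Section 4.3, let $U_0=U\cap U'$. The distance to $U_0$ is comparable to the sum of the distances to $U$ and $U'$. Hence (18) gives

$$\|\Phi_{U_0}(A)\|^2\asymp\|A-\gamma(t)\|^2+t^p.\tag{23}$$

So ridge-regularized CP decomposition of the single tensor $\mathcal Y_{U_0}$ has a global minimizer that is a valley point of the order (17).

For $R=1$, the ridge can be dropped. On the product of three unit spheres, $2-2\mathcal Y_{U_0}(a,b,c)/\kappa=\|\Phi_{U_0}\|^2$. Near $A^*$, each step of the higher-order power method is analytic, decreases this function by an amount comparable to the squared step, and annihilates one block of the Riemannian gradient. Thus (D1)–(D3) hold in a chart. For every $n\ge5$, we obtain an $n\times n\times n^2$ tensor on which that method approaches a best rank-one approximation at the exact order $k^{-1/(2^{n-3}-2)}$, from almost every nearby initial point.

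## 5. Hyperspectral super-resolution

The real-data experiments in [10, Section 5.2] use the objective

$$\begin{aligned}J(A,B)={}&\|\mathcal Y_h-[\![A]\!]\|^2+\lambda\|\mathcal Y_m-[\![B]\!]\|^2\\&+\sigma_1\big(\|A_1-P_1B_1\|^2+\|A_2-P_2B_2\|^2+\|B_3-P_mA_3\|^2\big)\\&+\sigma_2\big(\|B_1\|^2+\|B_2\|^2+\|A_3\|^2\big).\end{aligned}\tag{24}$$

Here $\mathcal Y_h\in\mathbb R^{n_1\times n_2\times n_3}$ is the hyperspectral image, $\mathcal Y_m$ is the multispectral image with $K_m$ bands, and $P_1,P_2,P_m$ are degradation matrices. No choice of these matrices or of the weights rules out the slow behavior.

**Theorem 5.1.** *Fix arbitrary $\lambda,\sigma_1,\sigma_2>0$ and $P_1,P_2,P_m$. Suppose*

$$1\le R_0\le R,\qquad n\ge2R_0+3,\qquad n_1,n_2\ge2n,\qquad n_3\ge n^2+K_m.$$

*Then there are data, with $\mathcal Y_m=0$, for which the rank-$R$ problem (24) has a valley point of order $p=2^{R_0(n-2R_0-2)+1}$. Under Assumption 3.1, eASAP has the rates of Theorem 3.3 from almost every initial point near this strict local minimizer.*

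*Proof.* We may assume $R=R_0$. Any additional columns can be placed at zero, where they contribute a positive definite quadratic form to $H$ and only terms of third or higher order to the data fit.

For $l=1,2$, completing the square gives

$$\sigma_1\|A_l-P_lB_l\|^2+\sigma_2\|B_l\|^2=\operatorname{tr}(A_l^\top W_lA_l)+q_l(B_l-\Gamma_lA_l),$$

where $W_l\succ0$, $q_l$ is a positive definite quadratic form, and $\Gamma_l$ is a fixed matrix.

Order the eigenvalues of $W_l$ increasingly and let $\alpha_l$ be the $n$th. For $i\le n$, the plane spanned by eigenvectors $i$ and $n+i$ contains a unit vector with Rayleigh quotient $\alpha_l$. These $n$ vectors span a subspace on which the form $N_l=W_l/\alpha_l-I$ vanishes. Choose orthonormal coordinates in which this subspace is $\mathbb R^n$. In the third mode, identify $\mathbb R^{n\times n}$ with a subspace of $\ker P_m$.

Put $\alpha_3=\sigma_2$. Substitute $s\alpha_l^{-1/2}A_l$ for $A_l$, rescale $\mathcal Y_h$ accordingly, and divide $J$ by $s^6/(\alpha_1\alpha_2\alpha_3)$. The terms involving only $A$ become

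$$\tilde f(A)=\|\mathcal Y_h-[\![A]\!]\|^2+\sigma\|A\|^2+\sigma\sum_r\big(a_r^\top N_1a_r+b_r^\top N_2b_r\big).$$

The weight $\sigma=\alpha_1\alpha_2\alpha_3/s^4$ can be made as small as we wish, while $N_1,N_2$ stay fixed.

Let $\Pi$ project onto the subspace $U_0$ of Remark 4.6, write $\Phi=\Phi_{U_0}$, and choose

$$\mathcal Y_h(a,b,c)=a^\top(\kappa Z+\sigma N_1Z+\sigma ZN_2)b,\qquad Z=\Pi c.$$

With $Z_r=\Pi c_r$, put $g_r=a_r-Z_rb_r$ and $g_r'=b_r-Z_r^\top a_r$. The vectors $Z_rb_r$ and $Z_r^\top a_r$ lie in $\mathbb R^n$, where the forms $N_l$ vanish. Therefore

$$\tilde f(A)=f_{U_0}(A)+\sigma\sum_r\big(g_r^\top N_1g_r+g_r'^\top N_2g_r'\big)+\text{const}.$$

Near $A^*$, both $\|Z_r-m_r\|$ and $\big|\|b_r\|^2-1\big|$ are $O(\|\Phi\|)$, so $\|g_r\|\lesssim\|\Phi\|$. Also,
$$\operatorname{dist}(g_r,\mathbb R^n)=\operatorname{dist}(a_r,\mathbb R^n)\lesssim\|\Pi^\perp M\|.$$
Since the form $N_1$ vanishes on $\mathbb R^n$, it follows that $|g_r^\top N_1g_r|\lesssim\|\Pi^\perp M\|\|\Phi\|$. The same argument applies to $g_r'$. The added sum is thus bounded in absolute value by a constant, independent of $\sigma$, times

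$$\sigma\|\Pi^\perp M\|\|\Phi\|\le\sqrt\sigma\,\big(\|\Pi^\perp M\|^2+\sigma\|\Phi\|^2\big).$$

For small $\sigma$, the left side of (9) absorbs it. Hence $\tilde f-\tilde f(A^*)\asymp\|\Phi\|^2$.

Absorb the scale factors into $\Gamma_1,\Gamma_2$, and let $\Gamma_3$ be the rescaled $P_m$. Since $\Gamma_3$ vanishes on $U_0$, we have $\|\Gamma_3A_3\|\lesssim\|\Phi\|$. Therefore
$$\|[\![B]\!]\|\lesssim\|B_3\|\lesssim\|B_3-\Gamma_3A_3\|+\|\Phi\|.$$
Let $z^*=(A^*,B^*)$ with $B_l^*=\Gamma_lA_l^*$. With $\mathcal Y_m=0$, we conclude that

$$J-J(z^*)\asymp\|\Phi(A)\|^2+\sum_{l=1}^3\|B_l-\Gamma_lA_l\|^2.$$

By (23), $z^*$ is a valley point of order $p$. The rates follow from Lemma 3.2 and Theorem 3.3. ∎

For example, the Indian Pines experiment of [10] has hyperspectral format $36\times36\times220$, with $K_m=6$ and $R=80$. We may take $n=14$ and $R_0=3$, giving $p=2^{19}$. With the same format, rank, weights and degradation matrices, but different images, the distance from the eASAP iterates to their limit can therefore have exact order $k^{-1/524286}$.

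## 6. Concluding remarks

The KŁ rate of eASAP is attained on the coupled tensor model that motivated the algorithm, and $1/\theta$ has no polynomial bound in the format and the rank. In the two regimes of Table 1, we determined the worst value of $\log(1/\theta)$ up to a constant factor and up to a factor $n^{o(1)}$, respectively. Since Theorem 3.3 uses only (D1)–(D3), no other descent method with these properties avoids the slow rate.

The instances are specially constructed and the rates are local and asymptotic, so we make no claim about typical data. The constants in the rates depend on the instance. Three questions remain open: the worst exponent for cubic tensors with the isotropic coupling, the worst exponent when $R>n$, and whether the factor $e^{-C\sqrt{\log R}}$ in Theorem 4.5 can be removed.
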